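# Square-Root Decay Laws for Randomized Sampling in Stochastically Constrained Selection among Normal Systems with Known Variances

Claude

*Autonomous unpublished manuscript*

Consider selecting the best feasible system from a finite set when the objective and the constraints are observed through simulation. Hunter and Pasupathy identified the sampling proportions that give the probability of false selection its fastest exponential decay. They proposed implementing these proportions by drawing systems at random from a running estimate of them. We determine how fast the error probability of this implementation decays when the outputs are independent and normal with known variances and no mean lies on a constraint threshold. Let $n$ be the budget and $b_0$ the pilot size. If the feasible systems have distinct objective values, $b_0=o(n)$, and batches have size $o(\sqrt{b_0n})$, then the probability is $\exp(-(\kappa+o(1))\sqrt{b_0n})$. The constant $\kappa$ is explicit and is built from the optimal rates of the problems left after some systems are deleted. If the only tie among feasible systems is between two suboptimal ones, with $q$ feasible systems better than both, then for fixed pilot and batch sizes the probability is $\exp(-(q+o(1))\sqrt{2b_0\log n})$. Without ties, following the same estimated proportions deterministically restores exponential decay.

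## 1. Introduction

In stochastically constrained simulation optimization on finite sets, one seeks the system with the smallest expected objective among those whose expected secondary measures meet given thresholds. Hunter and Pasupathy [2013] showed that fixed sampling proportions make the probability of false selection, $P\{FS\}$, decay exponentially in the budget. They characterized the proportions $\boldsymbol\alpha^*$ that achieve the best rate $z^*$.

Since $\boldsymbol\alpha^*$ depends on the unknown means, they also gave a sequential algorithm. It collects a pilot sample, estimates $\boldsymbol\alpha^*$, and uses the estimate as a probability mass function from which to draw the next systems to simulate. The random draw looks like a matter of convenience, since it does not affect the limiting proportions. We ask two questions about it.

**Q.1** At what speed, and with what constant, does $P\{FS\}$ tend to zero under this algorithm?

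**Q.2** Is the random draw harmless, or would the same estimated proportions do better if followed deterministically?

The answers come from the following balance. With probability about $e^{-b_0S}$, a system's pilot sample makes it look so infeasible that its estimated rate function at the threshold is $S$. The algorithm then draws it with probability about $z/S$, where $z$ is the optimal rate of the *remaining* systems. It is therefore never revisited with probability about $e^{-nz/S}$. The product of the two probabilities is largest at $S=\sqrt{nz/b_0}$, where it equals $e^{-2\sqrt{zb_0n}}$. We prove that this mechanism, applied to the most vulnerable set of systems, determines $\log P\{FS\}$ to first order.

### 1.1 This Work in Context

The large-deviations approach to allocation originates with Glynn and Juneja [2004], and with Szechtman and Yücesan [2008] for feasibility. Research on what sequential procedures retain of the static rate falls into three groups, which concern problems without constraints.

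- Degenne [2023] and Goldberger [2026] show that, apart from special cases, no procedure attains the static rate on every instance.
- Wu and Zhou [2018] study variants of optimal computing budget allocation (OCBA) that use sample variances and a fixed pilot. They give polynomial lower bounds on $P\{FS\}$ for two deterministic variants and show that a randomized variant has exponential rate zero. They also show that a pilot proportional to $n$ restores exponential decay.
- Li and Wan [2026] determine when convergence to the optimal proportions by itself forces exponential rate zero. For normal outputs, it does so with unknown variances or with tied suboptimal means. With known variances and distinct means, some convergent procedure decays exponentially.

Our lower bounds on $P\{FS\}$ use the idea of "freezing" a system at a misleading pilot sample, which we take from Wu and Zhou [2018]. Their polynomial bounds come from small sample variances, which are unavailable here. Balancing the cost of a rare environment against the cost of surviving in it is familiar from trapping problems [Donsker and Varadhan, 1979]. Table 1 places our results.

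*Table 1: Decay of $P\{FS\}$ for normal outputs when sampling targets the optimal proportions.*

| Variances | Objective values | Li and Wan [2026], no constraints | Randomized sampling, this paper |
|---|---|---|---|
| Unknown | Unique best | Exponential rate zero | Not treated |
| Known | Distinct | Positive rate is possible | $\log P\{FS\}\sim-\kappa\sqrt{b_0n}$ |
| Known | One suboptimal tied pair | Exponential rate zero | $\log P\{FS\}\sim-q\sqrt{2b_0\log n}$ |

### 1.2 Problem Statement

There are $r\ge2$ systems. System $i$ has objective value $h_i$ and constraint values $g_{ij}$, $j=1,\dots,s$, with $s\ge1$. It is feasible if $g_{ij}\ge\gamma_j$ for every $j$. We study Algorithm 1, which is Algorithm 2 in the preprint version of Hunter and Pasupathy [2013], stopped at budget $n$. Our references to their numbering follow that version.

**Algorithm 1** (randomized sequential sampling)

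1. Collect $b_0\ge1$ replicates from each system.
2. Compute the optimal allocation $\hat{\boldsymbol\alpha}$ of Section 3.1, with sample means in place of the true means.
3. Draw $b$ systems independently from $\hat{\boldsymbol\alpha}$, collect one replicate per draw, and return to Step 2.
4. As soon as $n$ replicates have been collected in total, stop and return the estimated best feasible system, if there is one.

The event $FS$ occurs when the true best feasible system is not returned.

### 1.3 Organization

Section 2 lists the contributions, and Section 3 gives notation and assumptions. Section 4 bounds the allocation received by a badly estimated system. Section 5 states the two decay laws, and Section 6 discusses remedies. Sections 7 and 8 contain examples and concluding remarks. The longer proofs are in the Appendix.

## 2. Contributions

All results assume independent normal outputs with known variances and no mean on a threshold.

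**C.1** For distinct feasible objective values, we find the exact logarithmic asymptotics of $P\{FS\}$ under Algorithm 1. The result covers any number of systems and constraints, any sublinear pilot, and batches of size $o(\sqrt{b_0n})$. It extends to unconstrained problems with at least three systems.

**C.2** For one tied pair of suboptimal feasible systems, and fixed pilot and batch sizes, we find the exact logarithmic asymptotics again. The decay is slower than every power of $n$. This case includes the first example of Hunter and Pasupathy [2013].

**C.3** Without ties, we show that a deterministic rule using the same estimated allocation decays exponentially. We also show that a pilot of $\rho n$ replicates per system gives Algorithm 1 an exponential rate asymptotic to $\kappa\sqrt\rho$ as $\rho\to0$.

## 3. Preliminaries

### 3.1 Notation and Conventions

Let $\sigma_i^2$ and $\sigma_{ij}^2$ be the variances of the objective and constraint outputs of system $i$. A *configuration* on a nonempty set of systems assigns to each of them values $(x_i,y_{i1},\dots,y_{is})$ in place of its means. It is *generic* if no $y_{ij}$ equals $\gamma_j$ and its feasible systems have distinct $x_i$. Configurations of sample means are generic with probability one.

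Put $V_i=\sum_j(\gamma_j-y_{ij})_+^2/(2\sigma_{ij}^2)$. If the configuration has a best feasible system $\ell$, define

$$
R_\ell(\boldsymbol\alpha)=\alpha_\ell\min_j\frac{(y_{\ell j}-\gamma_j)^2}{2\sigma_{\ell j}^2},\qquad
R_i(\boldsymbol\alpha)=\frac{(x_i-x_\ell)_+^2}{2(\sigma_\ell^2/\alpha_\ell+\sigma_i^2/\alpha_i)}+\alpha_iV_i\quad(i\ne\ell).
$$

These are the normal rate functions of Hunter and Pasupathy [2013, Section 7.1], with their three classes of suboptimal systems written in one formula. Their listing does not cover the case in which no system is estimated feasible. In that case we set $R_i(\boldsymbol\alpha)=\alpha_iV_i$, in the spirit of Szechtman and Yücesan [2008].

An *optimal allocation* maximizes $\min_iR_i$ over the simplex, and the maximum is the *value* of the configuration. For a nonempty set $B$ of systems, $z(B)$ denotes the value of the true means restricted to $B$. Thus $z^*=z(\{1,\dots,r\})$.

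A system is *$\delta$-accurate* if its $s+1$ values are all within $\delta$ of its true means. Its *discrepancy* is

$$
D_i=\frac{(x_i-h_i)^2}{2\sigma_i^2}+\sum_j\frac{(y_{ij}-g_{ij})^2}{2\sigma_{ij}^2}.
$$

We write $D_i(k)$ for the discrepancy of the means of its first $k$ replicates, so $2kD_i(k)$ is $\chi^2_{s+1}$.

We generate the array $\mathcal X$ of all replicates in advance. Draws are indexed by $t=rb_0+1,\dots,n$. Let $K_i(t)$ be the sample size of system $i$ at the start of the batch containing draw $t$. Let $\hat{\boldsymbol\alpha}(t)$ and $\hat z(t)$ be the corresponding estimated allocation and value. The positive constants $c$ and $C$ may change from line to line and never depend on $n$.

### 3.2 Assumptions

**Assumption 1.** *All outputs are normal with known positive variances. They are independent across systems, performance measures and replicates, and the replicates of a system are identically distributed.*

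**Assumption 2.** *No $g_{ij}$ equals $\gamma_j$, and there is a unique best feasible system.*

We label the feasible systems $1,\dots,f$ so that $h_1<h_2\le\dots\le h_f$. Then $z(B)>0$ unless the best feasible system of $B$ is tied. When $z(B)>0$, the value of a $\delta$-accurate configuration on $B$ tends to $z(B)$ as $\delta\to0$. Indeed, $\ell$ is unchanged for small $\delta$, and the $R_i$ are jointly continuous in the allocation and the configuration. We refer to this fact as *continuity*.

## 4. Allocation to Badly Estimated Systems

We begin with three properties of an optimal allocation. The first two are consequences of the optimality conditions of Hunter and Pasupathy [2013]. We prove them directly.

**Lemma 1.** *Let a generic configuration have optimal allocation $\boldsymbol\alpha$ and value $z$. Then $z>0$, every $\alpha_i>0$, and the following hold.*

*(i) $R_i(\boldsymbol\alpha)=z$ for every $i\neq\ell$ (for every $i$ if no system is feasible).*

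*(ii) If $\ell$ exists and $i\ne\ell$, then*
$$
(x_i-x_\ell)_+^2\left(\frac{\sigma_\ell^2}{\alpha_\ell^2}-\frac{\sigma_i^2}{\alpha_i^2}\right)\le2V_i\left(\frac{\sigma_\ell^2}{\alpha_\ell}+\frac{\sigma_i^2}{\alpha_i}\right)^2 .
$$

*(iii) Deleting systems other than $\ell$ does not decrease the value.*

*Proof.* Equal allocation shows that $z>0$, and $\alpha_i=0$ would give $R_i=0$. At positive allocations, each $R_k$ is strictly increasing in $\alpha_k$ and nondecreasing in $\alpha_\ell$. If $R_i>z$ for some $i\ne\ell$, spreading a little of $\alpha_i$ over the other systems raises the minimum. This proves (i).

Inequality (ii) says that $\partial R_i/\partial\alpha_\ell\le\partial R_i/\partial\alpha_i$. If it failed, moving a little mass from $i$ to $\ell$ would give an optimal allocation with $R_i>z$, contrary to (i). For (iii), restrict $\boldsymbol\alpha$ to the remaining systems and rescale. □

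The next lemma is the main structural step. Suppose some systems are well estimated and the rest are nearly ignored. Then, however the ignored systems are misestimated, they cannot appreciably lower the estimated value. Each of them also keeps an allocation of order at least that value divided by its discrepancy.

**Lemma 2.** *There is a constant $C_0$ such that the following holds for every $\epsilon\in(0,1)$ and all sufficiently small $\delta>0$. Let $A$ and $B$ partition the systems into nonempty sets. Consider a generic configuration in which every system of $B$ is $\delta$-accurate and the optimal allocation has $\alpha_i\le\delta$ for all $i\in A$. Let $z$ be its value and $z_B$ the value of its restriction to $B$. Then*

*(i) $z\ge(1-\epsilon)z_B$;*

*(ii) $\alpha_i\ge z/(\sqrt{D_i}+C_0)^2$ for every $i\in A$;*

*(iii) if $B$ contains a feasible system, then $\ell\in B$.*

*Proof.* In this proof $c$ and $C$ depend only on the true problem. For small $\delta$, every $k\in B$ has its true feasibility status and bounded values, and $c\le V_k\le C$ if it is infeasible.

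*Case 1: $\ell\in B$.* Let $\boldsymbol\alpha'$ be optimal for the restriction to $B$, and put $\beta_i=2\alpha_i(1+\sigma_\ell^2/\sigma_i^2)$ for $i\in A$. With $\boldsymbol e_i$ the unit vectors, the vector
$$
(1-\epsilon)\boldsymbol\alpha'+\sum_{i\in A}\beta_i(\boldsymbol e_i+\boldsymbol e_\ell)
$$
has total mass at most one for small $\delta$. It gives $R_k\ge(1-\epsilon)z_B$ for $k\in B$. For $i\in A$ it gives
$$
R_i\ge\beta_i\left[\frac{(x_i-x_\ell)_+^2}{2(\sigma_\ell^2+\sigma_i^2)}+V_i\right]\ge2\alpha_i\left[\frac{(x_i-x_\ell)_+^2}{2\sigma_i^2}+V_i\right]\ge2z .
$$
Hence $z\ge\min\{(1-\epsilon)z_B,2z\}$, which proves (i).

*Case 2: $\ell\in A$, or no system is feasible.* A feasible $k\in B$ has $\alpha_k\le\alpha_\ell\sigma_k/\sigma_\ell\le C\delta$ by Lemma 1(ii). An infeasible $k\in B$ has $\alpha_kV_k\le z$ by Lemma 1(i). If $B'$ is the set of infeasible systems in $B$, then
$$
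1-C\delta\le\sum_{k\in B'}\alpha_k\le z\sum_{k\in B'}V_k^{-1}.\tag{1}
$$
So $z\ge c$, and some $k\in B'$ has $\alpha_k\ge1/(2r)$.

Suppose $\ell\in A$. For this $k$ and small $\delta$, we have $\sigma_k^2/\alpha_k^2\le\sigma_\ell^2/(2\alpha_\ell^2)$ and $\sigma_k^2/\alpha_k\le\sigma_\ell^2/\alpha_\ell$. Lemma 1(ii) then gives $(x_k-x_\ell)_+^2\le16\sigma_\ell^2V_k$, so $x_\ell\ge-C$. A feasible $k'\in B$ would now satisfy
$$
z\le\alpha_\ell(x_{k'}-x_\ell)^2/(2\sigma_\ell^2)\le C\delta,
$$
contradicting $z\ge c$. Therefore $B'=B$ throughout Case 2, which proves (iii). Since $z_B=1/\sum_{k\in B}V_k^{-1}$, inequality (1) proves (i).

In both cases $x_\ell\ge-C$ whenever $\ell$ exists. For $i\in A\setminus\{\ell\}$ we have
$$
z\le\alpha_i\left[(x_i-x_\ell)_+^2/(2\sigma_i^2)+V_i\right],
$$
with the first term absent if no system is feasible. For $i=\ell$ we have $z\le\alpha_\ell(y_{\ell1}-\gamma_1)^2/(2\sigma_{\ell1}^2)$. By the triangle inequality, each right-hand side is at most $\alpha_i(\sqrt{D_i}+C_0)^2$. This proves (ii). □

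When $h_1<\dots<h_f$, Lemma 2 has a cruder form that needs no hypothesis on the allocation. There are $\delta_1,c_1\in(0,1)$ such that, for every partition $A,B$ and every generic configuration with $B$ $\delta_1$-accurate,
$$
\max_{i\in A}\alpha_i(1+D_i)\ge c_1.\tag{2}
$$
Indeed, either some $i\in A$ has $\alpha_i>\delta_1$, or Lemma 2 and continuity apply.

## 5. Decay of the Probability of False Selection

### 5.1 Distinct Objective Values

Freezing a set $A$ of systems leaves the algorithm working on the problem $A^c$. By the balance in Section 1, each frozen system then costs $2\sqrt{z(A^c)b_0n}$ in the exponent. Theorem 1 states that the cheapest set determines the decay.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $h_1<\dots<h_f$. Let $b_0$ and $b$ be fixed or depend on $n$, with $b_0=o(n)$ and $b=o(\sqrt{b_0n})$. Then under Algorithm 1,*
$$
-\lim_{n\to\infty}\frac{\log P\{FS\}}{\sqrt{b_0n}}=\kappa:=2\min_{\emptyset\ne A\subsetneq\{1,\dots,r\}}|A|\sqrt{z(A^c)}\in(0,\infty).
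$$

*Proof.* See Appendix. □

The rate $z^*$ of the full problem does not appear in $\kappa$, and neither does the batch size. The minimum includes sets that do not contain system 1. A suboptimal system can be frozen for almost the whole run and then made to look best in the last few draws, at negligible extra cost. Only a few sets need to be examined.

**Proposition 1.** *The minimum in Theorem 1 is attained at $A=\{i\}$ for some $i\ne1$, or at $A=\{1,\dots,k\}$ for some $1\le k\le\min\{f,r-1\}$.*

*Proof.* Given $A$, let $k\in\{0,\dots,f\}$ be largest such that $\{1,\dots,k\}\subseteq A$. Move all other members of $A$ to $A^c$, keeping one of them in $A$ if $k=0$. No moved system becomes the best feasible system of $A^c$: either $k+1$ already belongs to $A^c$, or $k=f$ and the moved systems are infeasible. By Lemma 1(iii), neither $z(A^c)$ nor $|A|$ increases. □

The same law governs randomized sampling from the estimated allocation of Glynn and Juneja [2004].

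**Proposition 2.** *Theorem 1 remains true for $s=0$ and $r\ge3$, if $R_\ell$ is omitted, $V_i=0$, and $z(B)=\infty$ when $|B|=1$.*

*Proof.* See Appendix. □

### 5.2 A Tied Pair of Suboptimal Systems

If two suboptimal feasible systems tie, the formula for $\kappa$ gives zero. Once the better systems are frozen, the algorithm spends nearly its whole budget trying to separate the tied pair. Its estimated value at draw $t$ then behaves like $\chi_1^2/(2t)$, so the quantity $nz$ in the balance of Section 1 becomes $\tfrac12\log n$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $b_0$ and $b$ be fixed. Suppose that $h_{q+1}=h_{q+2}$ for some $1\le q\le f-2$, and that there is no other tie among feasible systems. Then under Algorithm 1,*
$$
-\lim_{n\to\infty}\frac{\log P\{FS\}}{\sqrt{2b_0\log n}}=q .
$$

*Proof.* See Appendix. □

The limit depends on the means only through the position of the tie, and it does not depend on the variances. However easy the best system is to recognize, $P\{FS\}$ decays more slowly than every power of $n$.

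## 6. Implementation

We consider two remedies. The first replaces the random draw with the deterministic rule that Wu and Zhou [2018] use in their procedure OCBA-D. After the pilot, collect one replicate at a time from a system that minimizes $N_i/\hat\alpha_i$, where $N_i$ is its current sample size. Update $\hat{\boldsymbol\alpha}$ after every replicate. Proposition 3 is a constrained counterpart of the positive result of Li and Wan [2026], and it answers Q.2.

**Proposition 3.** *Let Assumptions 1 and 2 hold, with $h_1<\dots<h_f$ and $b_0$ fixed. Under the deterministic rule, $\limsup_n n^{-1}\log P\{FS\}<0$.*

*Proof.* Take $\delta_1$ and $c_1$ from (2), with $\delta_1$ small enough that $\delta_1$-accuracy of all systems implies correct selection. Put $L=c_1n/(4r)$. Outside an exponentially unlikely event, every system is $\delta_1$-accurate at every sample size of at least $L$. A false selection then requires some system to finish with fewer than $L$ replicates.

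Consider the moment just before the most sampled system receives its last replicate. Its sample size is at least $n/r-1\geq L$, so the rule implies $N_i/\hat\alpha_i\ge n/r-1$ for every $i$. Apply (2) with $A=\{i:N_i<L\}$. Some $i\in A$ satisfies $N_i(1+D_i(N_i))\ge c_1(n/r-1)$, and hence $N_iD_i(N_i)\ge c_1n/(2r)$ for large $n$. A union bound over $i$ and $N_i\le n$, with the $\chi^2$ tail, shows that this event is exponentially unlikely. □

The second remedy keeps the random draw and enlarges the pilot. Wu and Zhou [2018] bound the resulting rate for OCBA from below by a multiple of the pilot fraction. For Algorithm 1 the rate is of the order of the square root of that fraction.

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $h_1<\dots<h_f$. Fix $b$ and let $b_0=\lceil\rho n\rceil$. Under Algorithm 1, the lower and upper limits in $n$ of $-n^{-1}\log P\{FS\}$ are both $(\kappa+o(1))\sqrt\rho$ as $\rho\to0$.*

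*Proof.* Otherwise there are $\rho_m\to0$ and increasing budgets $n_m\ge\rho_m^{-2}$ along which $-\log P\{FS\}/\sqrt{b_0n}$ stays away from $\kappa$. Taking $b_0=\lceil\rho_mn_m\rceil$ at these budgets, and $b_0=1$ at all others, contradicts Theorem 1. □

## 7. Numerical Examples

The following values are computed from the formulas above. Each example has one constraint, with threshold zero and unit variance, and fixed $b_0$ and $b$.

**Example 1.** Examples 2 and 3 of Hunter and Pasupathy [2013] have two systems, with $g_1=10$ and $g_2\in[-1.9,0)$. Here $z(\{1\})=50$ and $z(\{2\})=g_2^2/2$, so $\kappa=\sqrt2\,|g_2|$ whatever the objective variances are. At $g_2=-1.6$, the optimal static allocation has $z^*\ge(1/50+1/1.28)^{-1}>1.24$. Algorithm 1 has $\log P\{FS\}\sim-2.26\sqrt{b_0n}$, with the constant rounded.

**Example 2.** Their Example 1 has $h=(0,2,2)$ and unit objective variances, and we take $g=(1.5,1,2)$. They report $z^*=0.3431$. Theorem 2 applies with $q=1$ and gives $\log P\{FS\}\sim-\sqrt{2b_0\log n}$.

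Now break the tie by setting $h_3=2+d$, with $0<d\le1$. Then $z(\{2,3\})=d^2/8$, while $z(\{1,2\})$, $z(\{1,3\})$ and $z(\{3\})$ are all at least $1/2$. Hence $\kappa=d/\sqrt2$. This tends to zero with $d$, although $z^*$ stays above $0.34$.

**Example 3.** Let $h=(0,2,4,4+d)$, with $0<d\le0.8$, unit objective variances and all $g_i=10$. Equal allocation shows that deleting any one system leaves a value of at least $1/3$. Deleting systems 1 and 2 leaves $d^2/8$, and deleting three systems leaves $50$. The minimum is attained at $A=\{1,2\}$, and $\kappa=\sqrt2\,d$. The decay is thus set by the gap between the third and fourth best systems.

## 8. Summary and Concluding Remarks

For normal outputs with known variances, drawing systems at random from the estimated optimal allocation gives up exponential decay unless the pilot is proportional to the budget. The decay that remains is governed by the problems the algorithm believes it faces after it has wrongly dismissed some systems. Without ties, a deterministic rule with the same estimates avoids the loss of exponential decay.

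Two comments delimit these results.

(i) They are asymptotic on the logarithmic scale. The leading exponents $z^*n$ and $\kappa\sqrt{b_0n}$ are equal when both equal $\kappa^2b_0/z^*$. This suggests that the effect matters at moderate error probabilities mainly when the pilot is small or suboptimal systems nearly tie.

(ii) We have not treated estimated variances, dependent outputs, other patterns of ties, or implementations that force a minimum sampling fraction. We also have not identified the exponential rate in Proposition 3.

## Appendix

### A.1 Useful Results

The first two facts concern the mean $\bar X_k$ of $k$ i.i.d. normal variables with mean $\mu$.

**(F1)** $P\{|\bar X_k-\mu|>\delta\text{ for some }k\ge L\}\le Ce^{-c\delta^2L}$, where $C$ depends on $\delta$ and $c$ does not. This is a union bound.

**(F2)** With positive probability, $|\bar X_k-\mu|\le\delta$ for all $k\ge1$. To see this, use the strong law to choose $k_0$ such that, with positive probability, the $k$th centered partial sum is at most $\delta(k+k_0)/2$ in absolute value for all $k$. Then prepend $k_0$ centered terms, each at most $\delta/2$ in absolute value.

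**(F3)** If $F$ is a $\Lambda$-Lipschitz function of a standard normal vector, then $\operatorname{Var}F\le\Lambda^2$ and $P\{|F-EF|>x\}\le2e^{-x^2/(2\Lambda^2)}$ [Boucheron et al., 2013, Chapters 3 and 5].

**(F4)** Hardy's inequality states that $\sum_t\big(t^{-1}\sum_{k\le t}|\xi_k|\big)^2\le4\sum_k\xi_k^2$ [Hardy et al., 1952, Theorem 326].

Both upper bounds on $P\{FS\}$ use the following setup. Fix $\epsilon\in(0,1/2)$ and $M\ge1$. Fix $\delta<1/r$ small enough that Lemma 2 holds, that continuity holds within a factor $1\pm\epsilon$, and that $\delta$-accuracy of all systems implies correct selection. Let $v=v_n$ satisfy $v/b_0\to\infty$ and $b=o(v)$, and put $L=Mv$. Define
$$
A_t=\{i:K_i(t)<L\},\qquad Y_i=\max_{b_0\le k<L}kD_i(k),\qquad W(A)=\sum_{i\in A}\frac{b_0}{Y_i+\epsilon v}.
$$
The $Y_i$ are independent, and the $\chi^2$ moment generating function gives
$$
Ee^{(1-\epsilon)Y_i}\le L\epsilon^{-(s+1)/2}=e^{o(v)}.\tag{3}
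$$

Let $\mathcal E$ be the event that every system is $\delta$-accurate at every sample size of at least $L$. On $\mathcal E\cap FS$, some system finishes with fewer than $L$ replicates, so every $A_t$ is nonempty. Call draw $t$ *regular* if $\hat\alpha_i(t)\le\delta$ for all $i\in A_t$. Since $\delta<1/r$, a regular draw has $A_t^c\ne\emptyset$.

**Lemma 3.** *For large $n$ there are nonnegative random variables $p_t$ with the following properties.*

*(a) $E[\exp(\sum_tp_t)\mid\mathcal X]\le e^{\epsilon v}$.*

*(b) At every irregular draw, $p_t\ge c_2$, where $c_2>0$ does not depend on $n$.*

*(c) On $\mathcal E$, at every regular draw, $p_t\ge(1-\epsilon)^2\hat z(t)W(A_t)$.*

*(d) For every set $A$ and every number $T\ge0$,*
$$
P\Big\{\sum_tp_t\ge(1-\epsilon)TW(A)\Big\}\le\exp\Big(-2(1-\epsilon)|A|\sqrt{b_0T}+(r+2)\epsilon v\Big).
$$

*Proof.* Put $L'=\sqrt{b_0v}$, $\lambda=\log(1/\epsilon)$ and $\eta=\epsilon/(4rM)<\lambda$. Let $\lambda_i(t)$ equal $\lambda$ if $K_i(t)<L'$, equal $\eta$ if $L'\le K_i(t)<L$, and equal zero otherwise. Define
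$$
p_t=\sum_i\hat\alpha_i(t)\big(1-e^{-\lambda_i(t)}\big).
$$

Let $I_t$ be the system drawn at $t$. Given $\mathcal X$ and the past, $e^{-\lambda_{I_t}(t)}$ has mean $1-p_t\le e^{-p_t}$. So the exponential of the partial sums of $p_t-\lambda_{I_t}(t)$ is a supermartingale. Moreover, for large $n$,
$$
\sum_t\lambda_{I_t}(t)\le r\lambda(L'+b)+r\eta(L+b)\le\epsilon v .
$$
This proves (a). Part (b) holds with $c_2=\delta(1-e^{-\eta})$.

For (c), let $i\in A_t$. Lemma 2(ii) gives
$$
\frac{\hat z(t)}{\hat\alpha_i(t)}\le\left(\sqrt{Y_i/K_i(t)}+C_0\right)^2\le\frac{Y_i}{(1-\epsilon)K_i(t)}+\frac{C_0^2}{\epsilon}.
$$
Since $K_i(t)\ge b_0$ and $v/b_0\to\infty$, the right-hand side is at most $(Y_i+\epsilon v)/((1-\epsilon)b_0)$ for large $n$. This suffices when $K_i(t)<L'$, because $1-e^{-\lambda}=1-\epsilon$. When $K_i(t)\ge L'$, the right-hand side is at most $(1-e^{-\eta})(Y_i+\epsilon v)/b_0$ for large $n$, because $L'/b_0\to\infty$. Summing over $A_t$ proves (c).

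For (d), part (a) and Markov's inequality bound the probability by $e^{\epsilon v}Ee^{-(1-\epsilon)TW(A)}$. The arithmetic–geometric mean inequality gives
$$
TW(A)\ge\sum_{i\in A}\big(2\sqrt{b_0T}-Y_i-\epsilon v\big).
$$
Now apply independence and (3). □

Both lower bounds on $P\{FS\}$ use the following construction. For $S\ge1$, let $Q_i(S)$ be the unit cube in which the first constraint coordinate lies in $\gamma_1-\sigma_{i1}\sqrt{2S}-[0,1]$ and all other coordinates lie in $[0,1]$. Fix a partition $A,B$.

Let $\mathcal P$ be the event that every pilot replicate of every $i\in A$ lies in $Q_i(S)$. Bounding the normal density on the cube gives
$$
P\{\mathcal P\}\ge\exp\big(-|A|b_0(S+C\sqrt S)\big).\tag{4}
$$
Let $\Omega$ be the event that every system of $B$ is $\delta$-accurate at every sample size. It is independent of $\mathcal P$, and by (F2) its probability is a positive constant.

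On $\mathcal P$, until a system of $A$ is drawn, each $i\in A$ is estimated infeasible with $V_i\ge S$. Let $\hat z_B(t)$ be the estimated value restricted to $B$. Lemma 1(i) and (iii) give
$$
\hat\alpha_i(t)\le\hat z(t)/S\le\hat z_B(t)/S\qquad(i\in A).\tag{5}
$$

### A.2 Proofs of Theorem 1 and Proposition 2

*Upper bound on $P\{FS\}$.* Let $v=\sqrt{b_0n}$. By (F1), we may choose $M$ so that $P\{\mathcal E^c\}\le Ce^{-\kappa v}$. On $\mathcal E\cap FS$, for large $n$, every draw satisfies
$$
p_t\ge(1-\epsilon)^4\min_Az(A^c)W(A),
$$
where $A$ ranges over the nonempty proper subsets. At regular draws this follows from Lemma 3(c), Lemma 2(i) and continuity. At irregular draws it follows from Lemma 3(b), since $W(A)\le rb_0/(\epsilon v)\to0$.

There are at least $(1-\epsilon)n$ draws, so $\sum_tp_t\ge(1-\epsilon)^5nz(A^c)W(A)$ for some $A$. Apply Lemma 3(d) with $T=(1-\epsilon)^4nz(A^c)$ and take a union over $A$:
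$$
P\{FS\}\le Ce^{-\kappa v}+2^r\exp\big(-(1-\epsilon)^3\kappa v+(r+2)\epsilon v\big).
$$
Letting $\epsilon\to0$ gives $\limsup v^{-1}\log P\{FS\}\le-\kappa$.

*Lower bound on $P\{FS\}$.* Take a minimizing $A$ from Proposition 1. Put $B=A^c$, $z=z(B)$ and $S=\sqrt{nz/b_0}$. Then $S\to\infty$ and $b_0S=nz/S=v\sqrt z$. Choose $\delta\le\delta_1$ so that $\hat z_B(t)\le(1+\epsilon)z$ on $\Omega$.

Given any $\mathcal X$ in $\mathcal P\cap\Omega$, inequality (5) shows that all draws avoid $A$ with probability at least
$$
\big(1-|A|(1+\epsilon)z/S\big)^n=\exp\big(-(1+\epsilon+o(1))|A|v\sqrt z\big).\tag{6}
$$
If $1\in A$, system 1 is then estimated infeasible at the end. So (4) and (6) give $\liminf v^{-1}\log P\{FS\}\ge-(1+\epsilon/2)\kappa$.

Otherwise $A=\{i\}$ with $i\ne1$. Put $m=\lceil b_0\sqrt S\rceil$, so that $m=o(n)$ and $m\log S=o(v)$. For a constant $a>0$, require in addition that the $m$ replicates of system $i$ after the pilot have objective in $[-a-1,-a]$ and all constraint outputs in $[a,a+1]$. This has probability at least $c^m$, independently of $\mathcal P\cap\Omega$.

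The pilot mean is $O(\sqrt S)$, and it has weight at most $1/\sqrt S$ in the mean of the first $b_0+m$ replicates. It therefore contributes a bounded amount to that mean. For $a$ large enough, independently of $n$, the mean is feasible with objective below $h_1-\delta$.

We also have $D_i(k)\le CS$ for all $k\le b_0+m$. By (2), system $i$ is drawn with probability at least $c/S$ at each draw while it has at most $b_0+m$ replicates. The probability that the last $m$ draws all select $i$, and all earlier draws avoid it, is thus at least $(c/S)^m$ times (6). This event implies $FS$, and the additional factors are $e^{-o(v)}$. The same lower bound follows, and letting $\epsilon\to0$ completes the proof. □

*Proof of Proposition 2.* Lemma 1 holds for configurations of at least two systems. In Lemma 2, Case 2 is impossible by (1), since $B'$ is empty. Case 1 with $|B|=1$ would give $z\ge2z$. So the hypotheses of Lemma 2 force $\ell\in B$ and $|B|\ge2$. Inequality (2), Proposition 1 and the upper bound then hold as before, with minima taken over sets having $|A^c|\ge2$.

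For the lower bound, let $Q_i(S)$ be the interval $\max_kh_k+1+\sigma_i\sqrt{2S}+[0,1]$. On $\mathcal P\cap\Omega$, until $A$ is drawn, we have $\ell\in B$. Lemma 1(ii) gives $\hat\alpha_k\le C\hat\alpha_\ell$ for all $k$, so $\hat\alpha_\ell\ge c$. Lemma 1(i) then gives $1/\hat\alpha_i\ge S/\hat z-C$ for $i\in A$. Since $\hat z\le\hat z_B\le C$, inequality (5) holds up to a factor $1+o(1)$. A frozen system 1 is now estimated worse than $\ell$, and the rest of the proof is unchanged. □

### A.3 Proof of Theorem 2

Write $u=q+1$ and $w=q+2$. Put $\pi_i=\sigma_i/(\sigma_u+\sigma_w)$ for $i=u,w$, and $\Delta=(x_u-x_w)/(\sigma_u+\sigma_w)$. Lemma 4 describes the allocation when the tied pair is in the lead.

**Lemma 4.** *For any $\epsilon,\theta\in(0,1)$ and all sufficiently small $\delta$, the following holds. If the hypotheses of Lemma 2 hold with $\{1,\dots,q\}\subseteq A$ and $u,w\in B$, then*
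$$
(1-\epsilon)\Delta^2/2\le z\le\Delta^2/2,\qquad|\alpha_i-\pi_i|\le\theta/4\quad(i=u,w).
$$

*Proof.* By Lemma 2(iii), $\ell\in\{u,w\}$. By Lemma 1(i), $z=\phi\Delta^2/2$, where
$$
\phi=\frac{(\sigma_u+\sigma_w)^2}{\sigma_u^2/\alpha_u+\sigma_w^2/\alpha_w}.
$$
By the Cauchy–Schwarz inequality, $\phi\le1$, with equality only at $(\alpha_u,\alpha_w)=(\pi_u,\pi_w)$.

For any $\epsilon'\in(0,1)$, allocate $(1-\epsilon')\pi_i$ to the pair and $\epsilon'/r$ to each other system in $B$. The comparison within the pair has rate $(1-\epsilon')\Delta^2/2$. All other rates are at least $c\epsilon'$, while $\Delta^2\le C\delta^2$. So $z_B\ge(1-\epsilon')\Delta^2/2$ for small $\delta$. Lemma 2(i) now shows that $\phi\to1$ uniformly as $\delta\to0$. Both claims follow by compactness. □

The sample sizes of the pair are chosen adaptively, so we control $\Delta$ simultaneously over all sample sizes near their targets. Let $\Delta_t^-$ and $\Delta_t^+$ be the smallest and largest values of $|\Delta|$ when $x_u$ and $x_w$ are the means of the first $k_u$ and $k_w$ replicates, over all integers with $|k_i-\pi_it|\le\theta t$.

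**Lemma 5.** *For every $\epsilon\in(0,1)$ there are $\theta\in(0,\min\{\pi_u,\pi_w\}/2)$ and $c,C>0$ such that, for integers $1/\theta\le m\le n$, with probability at least $1-C(m/n)^c$,*
$$
(1-\epsilon)\log\frac nm\le\sum_{t=m}^n(\Delta_t^-)^2\le\sum_{t=m}^n(\Delta_t^+)^2\le(1+\epsilon)\log\frac nm .
$$

*Proof.* Let $\Delta_t^0$ be the value of $\Delta$ at $k_i=\lceil\pi_it\rceil$. Let $O_t$ be the maximum of $|\Delta-\Delta_t^0|$ over the allowed sample sizes. Let $F$ and $G$ be the Euclidean norms of $(\Delta_t^0)_{t=m}^n$ and $(O_t)_{t=m}^n$. The norms of $(\Delta_t^-)$ and $(\Delta_t^+)$ lie between $F-G$ and $F+G$.

The variable $\Delta_t^0$ is centered, with variance $1/t+O(1/t^2)$. Hence $EF^2=\log(n/m)+O(1)$. Sample means form a reverse martingale, so Doob's inequality gives
$$
E\max_{k_1\le k\le k_2}(\bar X_k-\bar X_{k_2})^2\le4\sigma_i^2(1/k_1-1/k_2).
$$
It follows that $EO_t^2\le C\theta/t$ and $EG^2\le C\theta(1+\log(n/m))$, with $C$ independent of $\theta$.

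Both $F$ and $G$ are seminorms in the vector $\xi$ of standardized objective replicates of $u$ and $w$. Every allowed sample size lies in $[\pi_it/2,t]$. So each centered sample mean involved at time $t$ is at most $Ct^{-1}$ times the sum of the absolute values of its system's first $t$ standardized replicates. By (F4), $F$ and $G$ are at most $C\|\xi\|$, and hence are $C$-Lipschitz.

By (F3), $EF=\sqrt{\log(n/m)}+O(1)$. Choose $\theta$ small, and apply the concentration bound in (F3) to $F$ and $G$, with $x$ a small multiple of $\sqrt{\log(n/m)}$. This proves the claim for large $n/m$. Enlarging $C$ covers the remaining cases. □

*Upper bound on $P\{FS\}$.* Let $v=\sqrt{b_0\log n}$. Given $\epsilon$, take $\theta$ from Lemma 5, and then take $\delta$ small enough for Lemma 4 as well. Define
$$
\mathcal G=\mathcal E\cap\Big\{\max_iY_i\le Mv\Big\}\cap\Big\{\sum_tp_t\le Mv\Big\}.
$$
By (F1), (3) and Lemma 3(a), we may choose $M$ so that $P\{\mathcal G^c\}\le e^{-2qv}$ for large $n$.

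Call draw $t$ *good* if it is regular, $\{1,\dots,q\}\subseteq A_t$, and $u,w\notin A_t$. Work on $\mathcal G\cap FS$, where every $A_t$ is nonempty. A regular draw that is not good has $z(A_t^c)>0$. It therefore has $\hat z(t)\ge c$ by Lemma 2(i) and continuity, and $p_t\ge c/v$ by Lemma 3(c). Irregular draws have $p_t\ge c_2$. Since $\sum_tp_t\le Mv$, only $O(v^2)=O(\log n)$ draws are not good.

Put $m=\lceil n^\epsilon\rceil$. Outside an event of probability $O(n^{-c})$, the following three statements hold.

- For $i=u,w$ and all $t\ge m$, the number of draws of $i$ up to $t$ is within $\theta t/4$ of $\sum_{t'\le t}\hat\alpha_i(t')$. This is Azuma's inequality.
- For $i=u,w$, every objective sample mean based on at least $\pi_im/2$ replicates is within $n^{-\epsilon/4}$ of $h_i$. This follows from the normal tail and a union bound.
- The conclusion of Lemma 5 holds.

The first statement and Lemma 4 give $|K_i(t)-\pi_it|\le\theta t$ for $m\le t\le n$ and large $n$. Hence $\hat z(t)\ge(1-\epsilon)(\Delta_t^-)^2/2$ at every good draw $t\ge m$. By the second statement, the draws $t\ge m$ that are not good contribute $o(1)$ to $\sum(\Delta_t^-)^2$. By the third, for large $n$,
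$$
\sum_{t\text{ good}}\hat z(t)\ge\tfrac12(1-\epsilon)^4\log n .
$$

Lemma 3(c) now gives $\sum_tp_t\ge\frac12(1-\epsilon)^6(\log n)W(\{1,\dots,q\})$. Apply Lemma 3(d) with $T=\frac12(1-\epsilon)^5\log n$:
$$
P\{FS\}\le e^{-2qv}+O(n^{-c})+\exp\big(-(1-\epsilon)^{7/2}q\sqrt2\,v+(r+2)\epsilon v\big).
$$
Letting $\epsilon\to0$ gives $\limsup v^{-1}\log P\{FS\}\le-q\sqrt2$.

*Lower bound on $P\{FS\}$.* Take $A=\{1,\dots,q\}$ and $S=\sqrt{\log n/(2b_0)}$, with $\theta$ and $\delta$ as above. Fix $\mathcal X$ in $\mathcal P\cap\Omega$. Let $P'$ be the law of the draws when each draw in turn is conditioned to avoid $A$.

By (5), $\hat\alpha_i(t)\le C/S\le\delta$ for $i\in A$ and large $n$, so Lemma 4 applies at every draw. Under $P'$, each $i\in\{u,w\}$ is therefore drawn with conditional probability within $\theta/2$ of $\pi_i$. By Azuma's inequality, there is an integer $m\ge1/\theta$, independent of $n$ and $\mathcal X$, such that with $P'$-probability at least $1/2$,
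$$
|K_i(t)-\pi_it|\le\theta t\qquad(i=u,w;\ m\le t\le n).\tag{7}
$$

Let $\Omega'$ be the intersection of $\Omega$ with the event in Lemma 5 for this $m$. It is independent of $\mathcal P$, and $P\{\Omega'\}\ge P\{\Omega\}/2$ for large $n$. On $\mathcal P\cap\Omega'$, every sequence of draws that avoids $A$ and satisfies (7) has
$$
\sum_t\hat z(t)\le Cm+\tfrac12(1+\epsilon)\log n .
$$
The true probability of such a sequence is its $P'$-probability multiplied by
$$
\prod_t\Big(1-\sum_{i\in A}\hat\alpha_i(t)\Big)\ge\exp\Big(-\frac{(1+\epsilon)q}{S}\sum_t\hat z(t)\Big),
$$
where the inequality holds for large $n$ by (5). Each such sequence leaves system 1 estimated infeasible. Combining these bounds with (4),
$$
\log P\{FS\}\ge-(1+o(1))qb_0S-(1+\epsilon)^2\frac{q\log n}{2S}-O(1).
$$
Finally, $b_0S=(\log n)/(2S)=v/\sqrt2$. Letting $\epsilon\to0$ gives $\liminf v^{-1}\log P\{FS\}\ge-q\sqrt2$. □
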